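# Strong stability of MPC with power-sum costs: a sharp gap condition on the exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Nominal MPC with quadratic costs is known to keep a differentiable plant exponentially stable under small mismatch that preserves the steady state. We ask how far apart the exponents of the state and input penalties can be before this property is lost. We consider power-sum costs, which include mixed-exponent costs and exact penalties. Such a cost and the input matrix of the model determine a state exponent $a$ and an input exponent $b$. Suppose the model is linear up to terms of order $\nu>1$. We prove strong exponential stability whenever

$$b\le a+\nu-1\qquad\text{and}\qquad b<\nu a,$$

given standard terminal ingredients, a locally polyhedral input set, and a terminal cost locally bounded by a multiple of the state cost.

The condition is sharp for two-sided penalties with inactive input constraints and a terminal cost exceeding the state cost by a fixed factor. Whenever such a design violates it, there is an open-loop stable plant, with the given nominal input matrix, that the MPC destabilizes at every horizon under arbitrarily small gain errors. Examples show that an exact penalty active at the setpoint can destroy strong stability, and that outside the power-sum class even a linear plant with convex polynomial costs can fail.

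## 1 Introduction

Model predictive control (MPC) is always run with an imperfect model. Under standard terminal conditions, small modeling errors leave the state in a small neighborhood of the setpoint (Allan et al., 2017), although other formulations may have no robustness at all (Grimm et al., 2004). When the errors do not move the steady state, one may hope for convergence to the setpoint itself. Following Kuntz and Rawlings (2026), we call this *strong stability*.

Building on Santos et al. (2008), Kuntz and Rawlings (2026) prove strong exponential stability for quadratic costs and differentiable plants. For general costs they require a scaling condition on the increase of the value function. They give a nondifferentiable plant for which strong stability fails, and they suggest $q$-norm costs and exact penalties as possible extensions. Related results remove the terminal conditions (Schimperna et al., 2025), treat smooth strongly convex costs (Liu et al., 2026), and give margins that are uniform in the horizon (Moldenhauer et al., 2026). In these three works the cost has quadratic upper and lower bounds, and the nominal value function remains a Lyapunov function under mismatch.

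Many costs have no single degree. Exact penalties add linear terms to quadratic ones (Scokaert and Rawlings, 1999), and costs tailored to nonlinear dynamics give each coordinate its own exponent (Coron et al., 2020). This leads to our question: *if the plant is smooth, which combinations of exponents guarantee strong stability?*

The answer is a gap condition. Theorem 2 shows that it suffices for strong exponential stability under Assumptions 1–3 below. Theorem 3 shows that it is necessary, in the worst case over plants, for the two-sided designs of Assumption 4. To take the simplest instance, let the input constraints be inactive at the origin and let

$$\ell(x,u)=\sum_i|x_i|^{a_i}+\sum_j|u_j|^{b_j},\qquad V_f(x)=\beta\sum_i|x_i|^{a_i},\quad\beta>1.\tag{1}$$

This MPC strongly stabilizes every smooth plant with a fixed steady state for which $V_f$ is a valid terminal cost if and only if

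$$\max_j b_j\le\min_i a_i+1\qquad\text{and}\qquad\max_j b_j<2\min_i a_i.\tag{2}$$

Thus a quadratic state cost tolerates a cubic input cost, but not a quartic one. For exponents of at least one, the second inequality excludes just one further case: a linear state penalty with a quadratic input cost. This is the combination produced by an exact penalty that is active at the setpoint.

The sufficiency proof cannot use the value function as a Lyapunov function, since mismatch may increase it by an unbounded factor in one step (Section 6.2). We instead rescale the problem at the origin and obtain one semidefinite descent function for each exponent.

Several ingredients have precedents. Hierarchies of limit problems appear in Anzellotti and Baldo (1993) and Radchenko (2008). Our linear bound on the optimal inputs is a nonlinear relative of the weight-independent least-squares bound of Stewart (1989). Deducing stability from a homogeneous approximation (Goebel and Teel, 2010) or from semidefinite Lyapunov functions (Iggidr et al., 1996) is an established technique, and non-Lipschitz stabilizers are known to be fragile (Lizárraga et al., 1999). To our knowledge, the gap condition and both theorems are new.

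Section 2 states the problem, and Section 3 reviews robust and strong stability. Sections 4 and 5 establish sufficiency and sharpness. Section 6 contains examples, and Section 7 concludes. Technical proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $z_+$ for the componentwise positive part, and $\operatorname{lev}_\rho V:=\{x\mid V(x)\le\rho\}$. A norm $\|\cdot\|$ is *monotone* if $0\le z\le z'$ implies $\|z\|\le\|z'\|$. Bold letters denote input sequences. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings.

## 2 Problem statement

The plant and its model are

$$x^+=f(x,u,\theta),\qquad x^+=\hat f(x,u):=f(x,u,0),$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The parameter $\theta\in\mathbb R^{n_\theta}$ is unknown and may vary in time.

### 2.1 Nominal MPC and basic assumptions

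For a horizon $N\ge1$, the controller minimizes

$$V_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(x_k,u_k)+V_f(x_N),\qquad x_0=x,\quad x_{k+1}=\hat f(x_k,u_k),$$

subject to $\mathbf u\in\mathbb U^N$ and $x_N\in\mathbb X_f$. The optimal value is $V_N^0(x)$, which is infinite at infeasible states. The control law $\kappa_N(x)$ is the first input of a minimizer. All results hold for every choice of minimizers.

Our first two assumptions are those of Kuntz and Rawlings (2026, Assumptions 1–4, 6 and 7).

**Assumption 1 (Standard ingredients).** The functions $f$, $\ell\ge0$ and $V_f\ge0$ are continuous, and $\hat f,\ell,V_f$ vanish at the origin. The set $\mathbb U\ni0$ is compact, and $\mathbb X_f=\operatorname{lev}_{c_f}V_f$ with $c_f>0$. For some $\alpha_1\in\mathcal K_\infty$, we have $\ell(x,u)\ge\alpha_1(|(x,u)|)$ on $\mathbb R^n\times\mathbb U$. Some $\kappa_f:\mathbb X_f\to\mathbb U$ satisfies

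$$V_f(\hat f(x,\kappa_f(x)))+\ell(x,\kappa_f(x))\le V_f(x),\qquad x\in\mathbb X_f.\tag{3}$$

Iterating (3) gives $V_N^0\le V_f$ on $\mathbb X_f$, which is a neighborhood of the origin.

**Assumption 2 (Steady state and differentiability).** We have $f(0,0,\theta)=0$ for all $\theta$, and $\partial_{(x,u)}f$ exists and is continuous in $(x,u,\theta)$.

Write $\hat f(x,u)=Ax+Bu+E(x,u)$, where $E(x,u)=o(|(x,u)|)$. We say the model has *order* $\nu\ge1$ if $E(x,u)=O(|(x,u)|^\nu)$ at the origin. Every model has order 1. A $C^2$ model has order 2, an odd $C^3$ model has order 3, and a linear model has every order.

### 2.2 Power-sum costs

A *gauge* is a function of one of the forms

$$g(z)=\|Cz\|\quad\text{(two-sided)},\qquad g(z)=\|(Cz)_+\|\quad\text{(one-sided)}.$$

Here $C$ is a nonzero matrix, and the norm is arbitrary in the first case and monotone in the second. Gauges are continuous, positively homogeneous and subadditive.

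A *power sum* is a finite sum of terms $g(z)^p$, each with its own gauge and exponent $p>0$. For a power sum $q$, let $q_p$ be the sum of its terms with exponent $p$.

**Assumption 3 (Power-sum costs).** There are power sums $q,r,P$, a polyhedral cone $T$ and a constant $\bar c$ such that, near the origin, $\mathbb U$ coincides with $T$ and

$$\ell(x,u)=q(x)+r(u),\qquad V_f(x)=P(x)\le\bar c\,q(x).$$

The last inequality is automatic for positive definite quadratic costs. Since the assumption is local, soft constraints that are inactive at the origin do not affect it.

By Assumption 1, $q$ is positive definite, $r$ is positive definite on $T$, and $\kappa_f(x)\to0$ as $x\to0$. Hence (3) gives $q\le P$ near the origin.

Let $\Pi$ be the finite set of exponents in $q,r,P$. For $p\in\Pi$, define the closed convex cones

$$X_{\le p}:=\{x\mid q_{p'}(x)=0\ \ \forall p'\le p\},\qquad U_{\le p}:=\{u\in T\mid r_{p'}(u)=0\ \ \forall p'\le p\},$$

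and the sets

$$\mathcal C_{\le p}(w):=\{u\in U_{\le p}\mid w+Bu\in X_{\le p}\},\qquad w\in\mathbb R^n.$$

Define $X_{<p}$, $U_{<p}$ and $\mathcal C_{<p}(w)$ in the same way, using $p'<p$.

As $s\downarrow0$, we have $q(sx)=o(s^p)$ exactly when $x\in X_{\le p}$, and $q(sx)=O(s^p)$ exactly when $x\in X_{<p}$. Since $q\le P\le\bar cq$ near the origin, *using $P$ in place of $q$ gives the same cones*.

**Definition 1 (State and input exponents).**

$$
\begin{aligned}
a&:=\min\{p\in\Pi\mid\mathcal C_{\le p}(w)\text{ is empty for some }w\},\\
b&:=\min\{p\in\Pi\mid\mathcal C_{\le p}(w)\text{ has at most one element for every }w\}.
\end{aligned}
$$

Both exist because $X_{\le p}$ and $U_{\le p}$ are trivial for $p=\max\Pi$. Informally, $a$ is the first order at which some state error cannot be absorbed for free, and $b$ is the first order at which no input direction is free. Neither depends on $A$ or $N$.

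**Remark 1.** For two-sided gauges and $T=\mathbb R^m$, these are rank tests. The exponent $a$ is the least $p$ with $X_{\le p}+BU_{\le p}\ne\mathbb R^n$, and $b$ is the least $p$ with $\{u\in U_{\le p}\mid Bu\in X_{\le p}\}=\{0\}$.

In general, $a$ is at least the smallest exponent in $q$, and $b$ is at most the least $p$ with $U_{\le p}=\{0\}$. Both bounds are attained when $B=0$.

**Definition 2 (Gap condition).** The *gap condition of order $\nu$* holds if either $b\le a$, or

$$b\le a+\nu-1\qquad\text{and}\qquad b<\nu a.\tag{4}$$

For $\nu>1$ the condition is just (4), and for $\nu=1$ it is $b\le a$.

### 2.3 Motivating example

The counterexample of Kuntz and Rawlings (2026, Section 6.1) is a scalar plant with $|x^+|=|x+(1+\theta)u|^{1/2}$. For $\delta\le1$ and any input, one of $\theta=\pm\delta$ gives $|x^+|\ge(\delta|x|)^{1/2}$. No feedback strongly stabilizes that plant, so the failure is not caused by the cost. We now show that a cost can create the same square root from a polynomial plant.

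Consider

$$x^+=x/2-u^2+\theta u,\qquad\mathbb U=[0,1],$$

with the soft constraint $x\le0$. For a weight $\mu>0$, take $N=1$ and

$$\ell(x,u)=x^2+\mu x_++u^2,\qquad V_f(x)=2(x^2+\mu x_+),\qquad c_f=V_f(1).$$

Assumptions 1–3 hold with $\kappa_f=0$. In the variable $z=u^2$, the controller minimizes the strictly convex function

$$z+2(x/2-z)^2+2\mu(x/2-z)_+.$$

If $\mu<1/2$, then $\kappa_1(x)=0$ near the origin, where the closed loop is $x^+=x/2$ for every $\theta$.

If $\mu\ge1/2$, the penalty is exact and $\kappa_1(x)=\sqrt{x/2}$ for $0<x\le1$. The closed loop becomes

$$x^+=\theta\sqrt{x/2}.$$

For every constant $\theta\in(0,1]$, trajectories from $(0,1]$ converge to $\theta^2/2$. Strong stability is therefore lost at the weight that makes the penalty exact. Here $(a,b,\nu)=(1,2,2)$, so only the second inequality in (4) fails.

## 3 Robust and strong stability

Let $x(k)$ denote a solution of the closed-loop system

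$$x^+=f_c(x,\theta):=f(x,\kappa_N(x),\theta),\qquad|\theta|\le\delta.\tag{5}$$

A set $\mathcal S$ is *robustly positive invariant* (RPI) if no solution starting in $\mathcal S$ leaves it.

**Definition 3 (Strong stability).** System (5) is *strongly asymptotically stable* (SAS) in an RPI set $\mathcal S$ if there is $\beta\in\mathcal{KL}$ such that every solution from $\mathcal S$ satisfies $|x(k)|\le\beta(|x(0)|,k)$. It is *strongly exponentially stable* (SES) if we can take $\beta(s,k)=Ms\omega^k$ with $\omega\in(0,1)$.

We use the following inherent robustness result.

**Theorem 1** (Allan et al., 2017, Theorem 21; in this form, Kuntz and Rawlings, 2026, Theorem 5). *Let Assumption 1 hold, and let $\mathcal S=\operatorname{lev}_\rho V_N^0$ with $\rho>0$. There are $\delta>0$, $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that $\mathcal S$ is RPI for (5) and every solution from $\mathcal S$ satisfies*

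$$|x(k)|\le\beta(|x(0)|,k)+\sigma\big(\sup\nolimits_j|\theta(j)|\big).$$

## 4 Stability of MPC under the gap condition

Our first main result is the following.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose the model has order $\nu\ge1$ and the gap condition of order $\nu$ holds. Then, for every $N\ge1$ and $\rho>0$, there is $\delta>0$ such that $\operatorname{lev}_\rho V_N^0$ is RPI and (5) is SES in it.*

In particular, a linear model requires no restriction on the exponents. The proof uses four propositions, all stated under the hypotheses of Theorem 2 and proved in Appendix A.

### 4.1 Limit problems

Call $(\xi,\mathbf v)$ a *limit pair* if there are scalars $s_j\downarrow0$, states $x^j$, and minimizers $\mathbf u^j$ of the MPC problem at $x^j$, such that $(x^j,\mathbf u^j)/s_j\to(\xi,\mathbf v)$. Necessarily $\mathbf v\in T^N$.

Along the linear trajectory $\xi_0=\xi$, $\xi_{k+1}=A\xi_k+Bv_k$, define

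$$
\begin{aligned}
J_p(\xi,\mathbf v)&:=\sum_{k=0}^{N-1}\big[q_p(\xi_k)+r_p(v_k)\big]+P_p(\xi_N),\\
\mathcal F_p(\xi)&:=\{\mathbf v\in T^N\mid J_{p'}(\xi,\mathbf v)=0\ \ \forall p'<p\}.
\end{aligned}
$$

Thus $\mathbf v\in\mathcal F_p(\xi)$ means that every $v_k$ lies in $U_{<p}$ and every $\xi_k$ lies in $X_{<p}$.

The first proposition says that the nonlinearity does not affect the first nonvanishing order of the cost. The gap condition enters the proof only through this result.

**Proposition 1.** *If $(\xi,\mathbf v)$ is a limit pair, $p\in\Pi$, and $\mathbf v,\mathbf v'\in\mathcal F_p(\xi)$, then $J_p(\xi,\mathbf v)\le J_p(\xi,\mathbf v')$.*

Applying it at $\xi=0$ excludes control laws like that of Section 2.3.

**Proposition 2.** *There are $L,\varepsilon_0>0$ such that, for $|x|\le\varepsilon_0$, the MPC problem is feasible and every minimizer satisfies $|\mathbf u|\le L|x|$.*

### 4.2 Descent at each exponent

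The limiting closed-loop dynamics are described by the relation

$$\Gamma:=\{(\xi,A\xi+Bv_0)\mid(\xi,\mathbf v)\text{ is a limit pair}\}.$$

For $\xi\in X_{<p}$, let $W_p(\xi):=\inf\{J_p(\xi,\mathbf v)\mid\mathbf v\in\mathcal F_p(\xi)\}$.

**Proposition 3.** *For each $p\in\Pi$, the function $W_p\ge0$ is finite on $X_{<p}$. If $(\xi,\xi^+)\in\Gamma$ and $\xi\in X_{<p}$, then $\xi^+\in X_{<p}$ and*

$$W_p(\xi^+)\le W_p(\xi)-q_p(\xi).$$

A *persistent chain* is an infinite sequence with $|\xi(0)|=1$ such that $(\xi(k),\xi(k+1))\in\Gamma$ and $|\xi(k)|\ge1/2$ for all $k$.

**Proposition 4.** *There is no persistent chain.*

### 4.3 Stability despite mismatch

*Proof of Theorem 2.* Assumption 2 and the mean value inequality give

$$|f(x,u,\theta)-Ax-Bu|\le|(x,u)|\max_{t\in[0,1]}\big|\partial_{(x,u)}f(tx,tu,\theta)-[A\ \ B]\big|.\tag{6}$$

The maximum is bounded on bounded sets and tends to zero as $(x,u,\theta)\to0$. By Proposition 2, there is $L_1\ge2$ such that $|f_c(x,\theta)|\le L_1|x|$ for $|x|\le\varepsilon_0$ and $|\theta|\le1$.

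We claim that some integer $K\ge1$ has the following property. Every solution with

$$0<|x(0)|\le\varepsilon:=\varepsilon_0L_1^{-K},\qquad\sup\nolimits_j|\theta(j)|\le1/K,$$

satisfies $|x(k)|\le|x(0)|/2$ for some $1\le k\le K$.

Suppose not. For each $K$, take a solution $x^K(\cdot)$ that violates the property, and put $s_K=|x^K(0)|\to0$. Then

$$1/2\le|x^K(k)|/s_K\le L_1^k,\qquad0\le k\le K.$$

By Proposition 2, the minimizer used at time $k$ has norm at most $LL_1^ks_K$. Along a diagonal subsequence, the states and minimizers divided by $s_K$ converge to a limit pair for every $k$. By (6), the limiting states form a persistent chain, contradicting Proposition 4.

Applying the claim repeatedly, and noting that $f_c(0,\theta)=0$, we obtain

$$|x(k)|\le2L_1^K\,2^{-k/K}|x(0)|\tag{7}$$

whenever $|x(0)|\le\varepsilon$ and $\delta\le1/K$.

Now let $\mathcal S=\operatorname{lev}_\rho V_N^0$, which lies in the ball of radius $R=\alpha_1^{-1}(\rho)$. Choose $\delta\le1/K$ so that Theorem 1 applies and $\sigma(\delta)\le\varepsilon/2$. Choose $K_1$ with $\beta(R,K_1)\le\varepsilon/2$. A solution from $\mathcal S$ with $|x(0)|>\varepsilon$ then satisfies

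$$|x(k)|\le(R/\varepsilon)|x(0)|\quad(k\le K_1),\qquad|x(K_1)|\le\varepsilon<|x(0)|.$$

Applying (7) from time $K_1$ gives an exponential bound that is uniform on $\mathcal S$. ∎

The theorem gives simple conditions that rule out the failure in Section 2.3.

**Corollary 1 (Exact penalties).** *Let Assumptions 1–3 hold with*

$$q(x)=x^\top Qx+\mu\|(Cx)_+\|_1,\qquad r(u)=u^\top Ru,$$

*where $Q$ and $R$ are positive definite and $\mu>0$. The conclusion of Theorem 2 holds if either (a) some $u\in T$ satisfies $CBu<0$ componentwise, or (b) the model has some order $\nu>2$.*

*Proof.* By Remark 1, $a\ge1$ and $b\le2$, which gives (4) in case (b). In case (a), for each $w$ a large multiple of $u$ lies in $\mathcal C_{<2}(w)$. Hence $a\ge2\ge b$. ∎

## 5 Sharpness of the gap condition

We now fix the costs, the input set and the input matrix, and let the rest of the plant vary.

**Assumption 4 (Two-sided design).** The matrix $B\in\mathbb R^{n\times m}$ is given, and $\mathbb U$ is compact with the origin in its interior. The costs are $\ell=q+r$ and $V_f=P$, where $q,r,P$ are positive definite power sums of two-sided gauges. For some $\eta,\bar c>0$, we have $(1+\eta)q\le P\le\bar cq$ near the origin.

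This implies Assumption 3 with $T=\mathbb R^m$. A plant is *admissible* if its model has input matrix $B$ and Assumptions 1 and 2 hold for some $c_f>0$.

**Theorem 3.** *Let Assumption 4 hold, let $\nu>1$, and suppose (4) fails.*

*(a) There is an admissible plant with scalar $\theta$, whose model has order $\nu$, such that $f(x,0,\theta)=Ax$ with $A$ Schur stable. For every $N\ge1$ and every constant $\theta\ne0$, the origin of its MPC closed loop is unstable.*

*(b) If $\nu$ is an integer, there is an admissible polynomial plant, whose model has order $\nu$, such that (5) is not SAS in $\operatorname{lev}_\rho V_N^0$ for any $N\ge1$ and $\rho,\delta>0$.*

Since (4) fails, $b>a$. All cones of Section 2.2 are now subspaces. We build the plant from three vectors.

- By the definition of $b$, there is a unit vector $d\in U_{<b}$ with $Bd\in X_{<b}$.
- By the definition of $a$, there is $e\in\mathbb R^n$ with $\mathcal C_{\le a}(e)=\emptyset$.
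- Let $c^\top$ be a nonzero row, normalized to unit length, of the matrix in a term of $q$ with least exponent.

That least exponent is at most $a$ by Remark 1. Hence, for some $M_0$,

$$|c^\top x|^a\le M_0\,q(x)\quad(|x|\le1),\qquad c^\top x=0\quad(x\in X_{\le a}).\tag{8}$$

In particular, $c^\top Bd=0$.

Let $\psi(t)=\operatorname{sgn}(t)|t|^\nu$ for part (a), and $\psi(t)=t^\nu$ for part (b). For constants $\lambda,\gamma>0$, define

$$
\begin{aligned}
F(y,u)&:=Bu+e\,\big[\lambda y-\gamma\psi(d^\top u)\big],\\
f(x,u,\theta)&:=F(c^\top x,u)+\theta\,c\,d^\top u.
\end{aligned}\tag{9}
$$

The model has order $\nu$ and $A=\lambda ec^\top$. The mismatch is the rank-one gain error $\theta cd^\top$. The following proposition is proved in Appendix B.

**Proposition 5.** *Under the hypotheses of Theorem 3, we can choose $\lambda,\gamma,c_f>0$ so that (9) is admissible, $A$ is Schur stable, and the following holds for every $N$. As $x\to0$ with $y:=c^\top x>0$,*

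$$c^\top F(y,\kappa_N(x))=O(y),\qquad|d^\top\kappa_N(x)|/y\to\infty,$$

*uniformly over the choice of minimizers. If $\psi$ is odd, the same holds for $y\ne0$, with the rates expressed in $|y|$.*

*Proof of Theorem 3.* In closed loop, $y=c^\top x$ obeys

$$y^+=c^\top F(y,\kappa_N(x))+\theta\,d^\top\kappa_N(x).$$

For (a), fix $\theta\ne0$. Proposition 5 gives a ball about the origin on which $|y^+|\ge2|y|$. Every solution starting there with $y\ne0$ leaves the ball, so the origin is unstable.

For (b), start with $y>0$ and take $\theta(k)=\delta\operatorname{sgn}(d^\top\kappa_N(x(k)))$. Then $y^+\ge2y$ on a ball about the origin. Solutions starting arbitrarily close to the origin leave this ball, which excludes SAS. ∎

Say that a design is *strongly stabilizing for a class of plants* if the conclusion of Theorem 2 holds for every admissible plant in that class.

**Corollary 2.** *A design satisfying Assumption 4 is strongly stabilizing*

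*(a) for all $C^2$ plants if and only if $b\le a+1$ and $b<2a$;*

*(b) for all admissible plants if and only if $b\le a$.*

*Both statements remain true with SAS in place of SES, and (a) remains true with polynomial plants in place of $C^2$ plants.*

*Proof.* Sufficiency is Theorem 2 with $\nu=2$ and $\nu=1$, respectively. For necessity in (a), use Theorem 3(b) with $\nu=2$. For necessity in (b), if $b>a$, use Theorem 3(a) with $1<\nu<1+b-a$. ∎

By Remark 1, the worst input matrix is $B=0$. For the costs (1) it gives $a=\min_i a_i$ and $b=\max_j b_j$, which proves criterion (2).

## 6 Examples

The first example locates the threshold for a controllable model. The second is strongly stable although the scaling condition fails. The last two show that the restrictions on the costs in Assumption 3 cannot simply be removed.

### 6.1 Cubic and quartic input costs

For $p>2$, consider

$$x^+=x/2+u_1-u_2^2+\theta u_2,\qquad\mathbb U=[-1,1]\times[0,1],$$

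with $\ell=x^2+u_1^2+|u_2|^p$, $V_f=2x^2$ and $\kappa_f=0$. Here $(a,b,\nu)=(2,p,2)$. If $p\le3$, Theorem 2 gives SES at every horizon.

Now take $N=1$ and a small $x>0$. Eliminating $u_1$ leaves the objective $u_2^p+\frac23(x/2-u_2^2)^2$, which is strictly convex in $u_2^2$. The optimal $t=u_2>0$ satisfies

$$x=\frac{3p}{4}t^{p-2}+2t^2,\qquad x^+-x=t\Big(\theta-\frac{5p}{8}t^{p-3}-2t\Big).$$

If $p>3$ and $\theta>0$, all sufficiently small positive states are repelled from the origin. For $p=4$ and small $\theta>0$, there is a spurious steady state at $x=20\theta^2/81$.

### 6.2 Upright pendulum

Consider an Euler-discretized pendulum with the nominal model of Kuntz and Rawlings (2026), and with friction and gain errors:

$$x_1^+=x_1+0.1x_2,\qquad x_2^+=x_2+0.1\big[\sin x_1-\theta_1x_2+(5+\theta_2)u\big],\qquad|u|\le1.$$

Let $z=x_1+x_2$, and penalize deviations from the line $z=0$ using

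$$\ell=|x|^2+|z|+u^2,\qquad V_f=\beta(x_1^2+z^2)+|z|.$$

The terminal law $\kappa_f=-2(z+0.1x_2+0.1\sin x_1)$ gives $z^+=0$ and $x_1^+=0.9x_1+0.1z$ in the model. Since $(x_1^+)^2\le0.82(x_1^2+z^2)$ and $\kappa_f=O(|x|)$, Assumptions 1–3 hold for large $\beta$ and small $c_f$. Each set $\mathcal C_{\le1}(w)$ is a singleton, so $(a,b)=(2,1)$. Theorem 2 gives SES at every horizon.

However, at $x=(s,-s)$ with small $s>0$, we have $V_N^0(x)\le\beta s^2$. The predicted value of $|z^+|$ is therefore at most $\beta s^2$. For $\theta=(\theta_1,0)$, friction adds $0.1\theta_1s$ to $z^+$, so

$$\frac{V_N^0(f_c(x,\theta))}{V_N^0(x)}\ge\frac{0.1|\theta_1|s-\beta s^2}{\beta s^2}\longrightarrow\infty\qquad(s\downarrow0,\ \theta_1\ne0).$$

Thus $V_N^0$ is not a Lyapunov function for (5) for any $\delta>0$. The scaling condition of Kuntz and Rawlings (2026, Theorem 9) would make it one, so that condition fails here.

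### 6.3 A linear plant with convex polynomial costs

Consider

$$x_1^+=x_1/2+\theta x_3,\qquad x_2^+=u,\qquad x_3^+=2x_3+u,$$

with $\mathbb U=[-1,1]$, $N=1$, $c_f=1$, and the convex costs

$$\ell=(x_1^2+x_2^4)^2+x_3^8+u^8,\qquad V_f=2(x_1^2+x_2^4)^2+1281x_3^8.$$

The law $\kappa_f=-2x_3$ is feasible on $\mathbb X_f$ and gives $V_f(\hat f(x,\kappa_f(x)))\le x_1^4/4+1024x_3^8$. Hence Assumptions 1 and 2 hold, and $V_f\le1281\,\ell(\cdot,0)$.

Near the origin, comparing the optimal input with $u=0$ yields

$$x_1^2u^4\le1281(2x_3)^8.$$

Fix $\theta>0$. On the cone $x_1\ge\theta x_3/3>0$, this gives $u=O(x_3^{3/2})$, so $|u|\le x_3/2$ near the origin. There we have

$$\tfrac32x_3\le x_3^+\le\tfrac52x_3,\qquad x_1^+\ge\theta x_3\ge\theta x_3^+/3.$$

Solutions stay in the cone and grow until they leave a fixed neighborhood of the origin. The origin is therefore unstable for every $\theta>0$.

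Deleting the cross term $x_1^2x_2^4$ from both costs preserves (3) and produces power sums, so Theorem 2 then gives SES. The deletion changes each cost by at most a factor of two. Strong stability thus depends on the structure of a cost, and not only on its growth.

### 6.4 A terminal cost of lower order

Take $x^+=(1+\theta)x-x^3$, with $\mathbb U=[-1,1]$, $\ell=x^4+u^2$, $V_f=x^2$ and $c_f=1$. Then $(a,b)=(4,2)$, and every hypothesis of Theorem 2 holds except $P\le\bar cq$. The origin is unstable for every $\theta>0$.

## 7 Conclusion

Under Assumptions 1–3, strong exponential stability follows from a comparison of two cost exponents with the order of the model's nonlinearity. For the designs of Assumption 4, the condition is exact in the worst case over plants. Beyond the threshold, the optimizer can profit from acting through the nonlinear terms with inputs much larger than the state. An arbitrarily small gain error then dominates the closed loop.

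Some questions remain open. Our margin $\delta$ comes from a compactness argument and may depend on the horizon, whereas explicit margins that are uniform in the horizon are known for quadratic costs (Moldenhauer et al., 2026). Theorem 3 constructs one bad plant for each design, and does not say that every plant fails beyond the threshold. For one-sided penalties and active input constraints, we have proved sufficiency and given counterexamples, but no general converse.

## Appendix A: Proofs of the stability results

### A.1 Proof of Proposition 1

Let $\xi_k$ and $\xi_k'$ be the linear trajectories from $\xi$ under $\mathbf v$ and $\mathbf v'$. If $p>b$, then $v_k\in\mathcal C_{\le b}(A\xi_k)$ and $v_k'\in\mathcal C_{\le b}(A\xi_k')$. These sets have at most one element, so $\mathbf v=\mathbf v'$ by induction. We may therefore assume $p\le b$.

Take a sequence $(s,x,\mathbf u)$ defining the limit pair, and suppress its index. The states $x_k$ predicted by $\hat f$ satisfy $x_k/s\to\xi_k$. Fix $\tau\in(0,1)$ and put

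$$\Delta v_k=\tau(v_k'-v_k),\qquad\Delta\xi_k=\tau(\xi_k'-\xi_k).$$

**(a) A property of gauges.** If $g(\zeta)=g(\zeta')=0$ and $z/s\to\zeta$, then eventually

$$g\big(z+s\tau(\zeta'-\zeta)\big)\le g(z).\tag{10}$$

For a two-sided gauge, equality holds. For a one-sided gauge, consider each row $C_i$ of its matrix. If $C_i\zeta=0$, then $C_i(\zeta'-\zeta)\le0$. If $C_i\zeta<0$, then

$$C_i\big(z/s+\tau(\zeta'-\zeta)\big)\to(1-\tau)C_i\zeta+\tau C_i\zeta'<0.$$

In both cases the positive part of that component eventually does not increase. Monotonicity of the norm gives (10).

**(b) A competing trajectory.** By the definition of $a$, every set $\mathcal C_{<a}(w)$ is nonempty. For the standard basis vectors $\mathsf e_i$, choose $g_i^\pm\in\mathcal C_{<a}(\pm\mathsf e_i)$ and define

$$G(w):=\sum_{i=1}^n\big[(\mathsf e_i^\top w)_+\,g_i^++(-\mathsf e_i^\top w)_+\,g_i^-\big].$$

Then $G$ is Lipschitz and $G(0)=0$. By convexity of the cones, $G(w)\in U_{<a}$ and $w+BG(w)\in X_{<a}$.

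Starting from $y_0=0$, we construct

$$\tilde x_k=x_k+s\Delta\xi_k+y_k,\qquad\tilde u_k=u_k+s\Delta v_k+G(w_k),\qquad y_{k+1}=w_k+BG(w_k),$$

where $w_k$ is a fixed point of

$$w\mapsto Ay_k+E\big(\tilde x_k,\,u_k+s\Delta v_k+G(w)\big)-E(x_k,u_k).\tag{11}$$

Suppose inductively that $y_k$ is both $o(s)$ and $O(s^\nu)$. On the ball $|w|\le s$, the map (11) is continuous, and its values are uniformly $o(s)$ and $O(s^\nu)$. For small $s$, Brouwer's theorem gives a fixed point $w_k$ in this ball. Both $w_k$ and $y_{k+1}$ then obey the same two estimates.

Substitution shows that $\tilde x_0=x$ and $\tilde x_{k+1}=\hat f(\tilde x_k,\tilde u_k)$.

If $T\ne\mathbb R^m$, write $T=\{u\mid Du\le0\}$ and apply (10) to $\|(Du)_+\|_1$. This gives $u_k+s\Delta v_k\in T$, and hence $\tilde u_k\in T$. All the new states and inputs are $O(s)$, so $\tilde{\mathbf u}$ is eventually feasible.

**(c) Terms with exponent below $p$.** Consider a term $g(z)^{p'}$ of $V_N(x,\mathbf u)$ with $p'<p$, where $z$ is some $x_k$ or $u_k$. Its new argument is

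$$\tilde z=z+s\tau(\zeta'-\zeta)+\chi,$$

where $\zeta,\zeta'$ are the corresponding entries of the two linear trajectories, and $\chi$ is $y_k$ or $G(w_k)$. Since $\mathbf v,\mathbf v'\in\mathcal F_p(\xi)$, we have $g(\zeta)=g(\zeta')=0$. Thus $g(z)=o(s)$, and (10) and subadditivity give

$$g(\tilde z)\le g(z)+g(\chi).$$

If $p'<a$, then $g(\chi)=0$, because $y_k\in X_{<a}$ and $G(w_k)\in U_{<a}$. The term does not increase.

Otherwise $a\le p'<p\le b$. In particular $b>a$, so (4) holds. We use $g(\chi)=O(s^\nu)$ in two cases.

- If $p'\le1$, the increase is at most $g(\chi)^{p'}=O(s^{\nu p'})$. This is $o(s^b)$ because $\nu p'\ge\nu a>b$.
- If $p'>1$, the increase is at most $p'[g(z)+g(\chi)]^{p'-1}g(\chi)=o(s^{p'-1+\nu})$. This is $o(s^b)$ because $p'-1+\nu\ge a-1+\nu\ge b$.

Since $p\le b$, the total increase in these terms is at most $o(s^p)$.

**(d) Comparison.** Terms with exponent above $p$ are $o(s^p)$ on both trajectories. Optimality of $\mathbf u$ therefore gives

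$$0\le V_N(x,\tilde{\mathbf u})-V_N(x,\mathbf u)\le s^p\big[J_p(\xi,\mathbf v+\tau(\mathbf v'-\mathbf v))-J_p(\xi,\mathbf v)\big]+o(s^p).$$

Divide by $s^p$, let $s\to0$, and then let $\tau\to1$. ∎

### A.2 Proof of Proposition 2

The problem is feasible on $\mathbb X_f$. If the bound fails, there are states $x^j\to0$ and minimizers with $s_j:=|\mathbf u^j|>j|x^j|$. Since $\alpha_1(|u_k^j|)\le V_N^0(x^j)\le V_f(x^j)$, we have $s_j\to0$. A subsequence gives a limit pair $(0,\mathbf v)$ with $|\mathbf v|=1$.

Because $r$ is positive definite on $T$, there is a least $p\in\Pi$ with $J_p(0,\mathbf v)>0$. Both $\mathbf v$ and $\mathbf 0$ lie in $\mathcal F_p(0)$. Proposition 1 gives $J_p(0,\mathbf v)\le J_p(0,\mathbf 0)=0$, a contradiction. ∎

### A.3 Proof of Proposition 3

We first pass the terminal condition to the limit. Let $\zeta\in X_{<p}$, and let $u^s$ be a minimizer of the horizon-one problem at $s\zeta$. By Proposition 2 with $N=1$, we have $u^s/s\to v\in T$ along some sequence $s\downarrow0$. By optimality and (3),

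$$q(s\zeta)+r(u^s)+P(\hat f(s\zeta,u^s))\le P(s\zeta)=s^pP_p(\zeta)+o(s^p).$$

Each term of exponent $p'$ on the left is nonnegative. After division by $s^{p'}$, it converges to its value at $\zeta$, $v$ or $A\zeta+Bv$. These limits must vanish for $p'<p$. Keeping only the terms of exponent $p$ then gives

$$v\in U_{<p},\qquad A\zeta+Bv\in X_{<p},\qquad q_p(\zeta)+r_p(v)+P_p(A\zeta+Bv)\le P_p(\zeta).\tag{12}$$

Iterating (12) shows that $\mathcal F_p(\xi)$ is nonempty for each $\xi\in X_{<p}$. Hence $W_p$ is finite.

Now let $(\xi,\mathbf v)$ be a limit pair with $\xi\in X_{<p}$, and take $\mathbf v'\in\mathcal F_p(\xi)$. If $\mathbf v\notin\mathcal F_p(\xi)$, let $p'<p$ be the least exponent with $J_{p'}(\xi,\mathbf v)>0$. Both sequences lie in $\mathcal F_{p'}(\xi)$ and $J_{p'}(\xi,\mathbf v')=0$, which contradicts Proposition 1.

Thus $\mathbf v\in\mathcal F_p(\xi)$, and Proposition 1 gives $J_p(\xi,\mathbf v)=W_p(\xi)$. In particular, $\xi^+=\xi_1$ and $\xi_N$ lie in $X_{<p}$. Drop $v_0$ and append the input from (12) at $\zeta=\xi_N$. The resulting sequence lies in $\mathcal F_p(\xi^+)$, and its $J_p$-cost is at most $W_p(\xi)-q_p(\xi)$. ∎

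### A.4 Proof of Proposition 4

The limit pairs form a cone, which is closed by a diagonal argument. They satisfy $|\mathbf v|\le L|\xi|$ by Proposition 2. Hence $\Gamma$ is a closed cone on which $|\xi^+|\le(|A|+L|B|)|\xi|$. It follows that every sequence of persistent chains has a subsequence converging termwise to a persistent chain.

Suppose a persistent chain starts in $X_{<p}$. By Proposition 3, it stays in $X_{<p}$ and $\sum_kq_p(\xi(k))<\infty$. Choose $k_i\ge i$ with

$$|\xi(k_i)|\le2\inf_{k\ge i}|\xi(k)|.$$

Each sequence $\xi(k_i+\cdot)/|\xi(k_i)|$ is a persistent chain starting in $X_{<p}$. The value of $q_p$ at its initial point is at most $2^pq_p(\xi(k_i))$, which tends to zero. A subsequential limit is therefore a persistent chain starting in $X_{\le p}$.

For $p=\min\Pi$, we have $X_{<p}=\mathbb R^n$. Repeating the argument through the exponents in increasing order turns any persistent chain into one starting in $X_{\le\max\Pi}=\{0\}$. This contradicts $|\xi(0)|=1$. ∎

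## Appendix B: Proof of Proposition 5

**(a) Choice of constants.** Choose $\bar u\in\mathcal C_{<a}(e)$. Since $d\in U_{<a}$ and $Bd\in X_{<a}$, we may subtract a multiple of $d$ to arrange $d^\top\bar u=0$. Let $M_1=r(\bar u)+P(e+B\bar u)$. Only terms of exponent at least $a$ contribute to $M_1$, so

$$r(\lambda y\bar u)+P(F(y,\lambda y\bar u))\le M_1|\lambda y|^a,\qquad|\lambda y|\le1.\tag{13}$$

Choose $\lambda\in(0,1)$ with $\lambda^aM_0M_1\le\eta$ and $\lambda|c^\top e|<1$. Then $A$ is Schur stable.

By (8), (13) and $P-q\ge\eta q$, the law $\kappa_f(x)=\lambda(c^\top x)\bar u$ satisfies (3) near the origin. Choose $c_f$ small enough that this holds on $\mathbb X_f$ and $\kappa_f(\mathbb X_f)\subseteq\mathbb U$. Positive definite power sums are coercive and $\psi$ is $C^1$, so the plant is admissible for every $\gamma>0$.

Next, define

$$m_0:=\min_{\tilde q\in\{q,P\}}\ \inf_{v\in\mathbb R^m}\ \sum_{p\le a}\big[r_p(v)+\tilde q_p(\lambda e+Bv)\big].$$

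Stack the vectors that appear inside the norms in this sum. As $v$ varies, the stacked vector ranges over an affine subspace. This subspace omits zero because $\mathcal C_{\le a}(\lambda e)=\emptyset$, and so it has positive distance from zero. Hence $m_0>0$.

With $M_2=r(d)+q(Bd)+P(Bd)$, choose $\gamma$ so that

$$M_2(\lambda/\gamma)^a<m_0/2.\tag{14}$$

None of these choices depends on $N$.

**(b) Dynamic programming.** Drop the input and terminal constraints. Minimizers exist because $r$ is coercive. For small $x$ their cost is at most $V_f(x)$, so they satisfy both dropped constraints. The constrained and unconstrained problems thus have the same minimizers near the origin.

The unconstrained value functions are $H_0=P$ and

$$H_k(x)=q(x)+h_k(c^\top x),\qquad h_k(y)=\min_u\big[r(u)+H_{k-1}(F(y,u))\big].$$

Therefore $u=\kappa_N(x)$ minimizes

$$\Phi(y,u):=r(u)+\tilde q(F(y,u))+h(c^\top F(y,u)),$$

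where $(\tilde q,h)=(P,0)$ if $N=1$, and $(\tilde q,h)=(q,h_{N-1})$ otherwise. In both cases $h\ge0$ and $h(0)=0$.

Since $H_{N-1}\le P$ on $\mathbb X_f$, (13) gives

$$\min_u\Phi(y,u)\le M_1|y|^a\tag{15}$$

for small $y$. Together with (8), this proves $c^\top F(y,\kappa_N(x))=O(|y|)$.

We also need monotonicity along rays:

$$h_k(\tau y)\le h_k(y),\qquad0\le\tau\le1.\tag{16}$$

Suppose $H_{k-1}$ is nondecreasing along rays, as $H_0$ is. Let $u$ attain $h_k(y)$. For $\mu\in[0,1]$, put

$$y_\mu=\mu y+(\gamma/\lambda)\big[\psi(\mu d^\top u)-\mu\psi(d^\top u)\big].$$

Then $F(y_\mu,\mu u)=\mu F(y,u)$, so $h_k(y_\mu)\le h_k(y)$. The number $y_\mu$ varies continuously from $0$ to $y$, and hence takes the value $\tau y$. This proves (16) and shows that $H_k$ is nondecreasing along rays, completing the induction.

**(c) Reduction to inputs of size $O(y)$.** Suppose, for a contradiction, that $d^\top u=O(y)$ along a sequence $y\downarrow0$ with $u$ minimizing $\Phi(y,\cdot)$. We first show that $u=O(y)$.

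Otherwise, along a subsequence, $s:=|u|$ satisfies $y/s\to0$, and $u/s\to v$ with $|v|=1$ and $d^\top v=0$. By (15), $s\to0$, and $F(y,u)/s\to Bv$. Let $p$ be the least exponent with $r_p(v)+\tilde q_p(Bv)>0$. Since $\Phi(y,u)=o(s^a)$ by (15), we have $p>a$. Thus $Bv\in X_{\le a}$, and $c^\top Bv=0$ by (8).

Replace $u$ by $u-sv$. This changes $F$ by $-sBv$, and leaves the $h$-term and all terms of exponent below $p$ unchanged. The remaining terms fall from at least a positive multiple of $s^p$ to $o(s^p)$. This contradicts optimality, so $u=O(y)$.

Passing to a subsequence, we have $u/y\to v$ and $F(y,u)/y\to\lambda e+Bv$ for some $v$. By the definition of $m_0$, eventually

$$\sum_{p\le a}\big[r_p(u)+\tilde q_p(F(y,u))\big]\ge\tfrac12m_0\,y^a.\tag{17}$$

Since (4) fails, at least one of the following two cases applies.

**(d) The case $b\ge\nu a$.** Take $u'=td$ with $t=(\lambda y/\gamma)^{1/\nu}$. Then $F(y,u')=tBd$, so the $h$-term and all terms of exponent below $b$ vanish. For small $y$, (14) and (17) give

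$$\Phi(y,u')\le M_2t^b\le M_2(\lambda y/\gamma)^a<\tfrac12m_0\,y^a\le\Phi(y,u).$$

This contradicts optimality.

**(e) The case $b>a+\nu-1$.** Put $\epsilon=y^{\nu-1}$, and choose $t$ to solve

$$\gamma\psi\big((1-\epsilon)d^\top u+t\big)=\epsilon\lambda y+(1-\epsilon)\gamma\psi(d^\top u).$$

A solution exists: an odd $\psi$ is onto, and for an even $\psi$ the right side is positive. The right side is $O(y^\nu)$, so $t=O(y)$.

The input $u'=(1-\epsilon)u+td$ satisfies

$$F(y,u')=(1-\epsilon)F(y,u)+tBd.$$

Each term of exponent $p<b$ is multiplied by exactly $(1-\epsilon)^p$. The $h$-term does not increase, by (16) and $c^\top Bd=0$. The remaining terms are $O(y^b)$. By (17), there is $m_1>0$ such that

$$\Phi(y,u')-\Phi(y,u)\le-m_1\,y^{a+\nu-1}+O(y^b)<0$$

for small $y$. This again contradicts optimality.

We conclude that $|d^\top u|/y\to\infty$ as $y\downarrow0$, uniformly over minimizers. If $\psi$ is odd, then $F$ is odd and the costs are even, so the case $y<0$ follows by symmetry. ∎
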